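\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{How Nonlinear Must the Signal Processing Be? Common Randomness Generation over MIMO Gaussian Channels with Polynomial Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{CR Generation with Polynomial Filters}
\institute{}
\maketitle

\begin{abstract}
Two terminals observe $n$ samples of a finite correlated source and generate common randomness (CR) by using a multiple-input multiple-output (MIMO) Gaussian channel $n$ times. We ask how much CR they can obtain if the transmitted signal is a polynomial of degree $d$ in the sender's samples. We assume that this polynomial filter has memory or gain $n^{o(1)}$, and that some source letter of the receiver is compatible with every letter of the sender. The key and the decoder are unrestricted. For $d\sim\kappa\ln n$ and a binary sender alphabet, we derive a single-letter formula for the CR capacity. It adds one constraint to the known formula: the $\ell_1$ distance between $P_{UX}$ and $P_UP_X$ is at most $\kappa$ times the received signal-to-noise ratio. For larger alphabets, our bounds agree up to a factor of two in $\kappa$, and we find the capacity exactly for small $\kappa$. For $d=o(\ln n)$, which includes linear precoding, the capacity is zero. Under the usual bound on the key alphabet, the terminals then obtain $\Theta(nd/\ln n)$ bits, and we determine the constant for every sender alphabet. At small degree, beamforming is optimal and water-filling in general is not.
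\end{abstract}

\section{Introduction}

Common randomness (CR) is a random variable on which two terminals agree with high probability. It is a resource for many communication tasks. In identification \cite{AD}, for instance, the number of messages can be doubly exponential in the number of shared bits.

Ahlswede and Csisz\'ar \cite{AC} determined how much CR can be extracted from a finite source $(X,Y)$ with one-way communication. Ezzine, Labidi, Deppe and Boche \cite{ELDB} treated multiple-input multiple-output (MIMO) Gaussian channels. There, the CR capacity is the maximum of $I(U;X)$ over Markov chains $U-X-Y$ for which $I(U;X)-I(U;Y)$ is at most the channel capacity. The optimal signal processing is the singular value decomposition with water-filling. Later work covers fading channels \cite{fading} and arbitrary channels \cite{arbitrary}; see \cite{survey} for a recent overview. In these results, the channel input may be any function of the source samples. In particular, the linear precoder of \cite{ELDB} is fed by a vector quantizer and an error correcting code.

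We ask what a filter can do on its own. We require the whole map from the $n$ source samples to the antennas to be a polynomial of degree $d$, that is, a Volterra filter of order $d$. How much CR does a linear filter give? Which order is needed to reach capacity, and is water-filling still the right power allocation?

Several earlier results are related. By the theorems of G\'acs and K\"orner \cite{GK} and Witsenhausen \cite{Wit}, a fixed symbol-by-symbol modulation of an indecomposable source gives no CR. Ghazi and Jayram \cite{GJ} studied efficient CR generation with unrestricted digital messages. The closest work that we know is that of Mazumdar, Chandar and Wornell \cite{MCW} on the binary symmetric channel. They showed that a reliable code of positive rate must allow a change of one message bit to affect $\Omega(\log n)$ code bits, and that $O(\log n)$ suffices. Their constants do not match, and their converse relies on the whole message being decoded. For CR generation, the terminals may agree on any function of the source, so a different argument is needed. The scale $n/\log n$ also occurs in many-access channels \cite{RK}. Polynomial encoders go back to Sourlas \cite{Sourlas}, and their Gaussian versions were analyzed with the replica method in \cite{Fyo,Ber}.

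Our results hold under two assumptions, which are stated in Section~\ref{sec:prelim}. Some value of $Y$ must be compatible with every value of $X$, and the filter must have \emph{spread} $n^{o(1)}$. The latter holds if its memory or its gain is $n^{o(1)}$. Our main contribution concerns $d\sim\kappa\ln n$ and binary $X$. We show that the CR capacity is the maximum of $I(U;X)$ over $U-X-Y$ and over input covariances $\Q$ within the power budget, subject to
\[
I(U;X)-I(U;Y)\le\log\det\Big(\mathbf I+\frac{\Hm\Q\Hm^\h}{\sigma^2}\Big),\qquad
\|P_{UX}-P_UP_X\|_1\le\kappa\,\frac{\tr(\Hm\Q\Hm^\h)}{\sigma^2}.
\]
For larger alphabets, we prove bounds that differ by a factor of two in $\kappa$. Thus order $\Theta(\ln n)$ is necessary for a positive rate and sufficient for the capacity of \cite{ELDB}. For $d=o(\ln n)$ and keys of length $O(nd/\ln n)$, we determine the largest amount of CR to first order, for every finite alphabet.

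The remainder is structured as follows. Section~\ref{sec:prelim} introduces the model. Section~\ref{sec:cap} contains the two capacity results. Section~\ref{sec:app} applies them to power allocation and to the binary symmetric source, and Section~\ref{sec:concl} concludes. The appendix proves the two lemmas used in the direct parts.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Information is measured in bits, $\log$ has base 2 and $\ln$ has base $e$. The norm $\|\cdot\|$ is Euclidean, and $\TV(p,q)=\frac12\|p-q\|_1$. We write $X'$ for an independent copy of $X$, and $x^{i\to a}$ for the sequence $x$ with its $i$-th letter replaced by $a$.

We use the Efron--Stein decomposition \cite[Ch.~8]{OD}. A vector-valued function $V$ of independent and identically distributed (i.i.d.) letters $X^n$ is a sum of orthogonal components $V_{\mathcal I}$, $\mathcal I\subseteq\{1,\dots,n\}$. Each $V_{\mathcal I}$ depends only on the letters in $\mathcal I$, and
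\begin{equation}\label{eq:ES}
\sum_{i=1}^n\E\big\|V(X^n)-V\big((X^n)^{i\to X'}\big)\big\|^2=2\sum_{\mathcal I}|\mathcal I|\,\E\|V_{\mathcal I}\|^2 .
\end{equation}
The function has \emph{order} at most $d$ if it is a sum of functions of at most $d$ letters each. Equivalently, $V_{\mathcal I}=0$ for $|\mathcal I|>d$. For binary letters, the order is the polynomial degree.

\subsection{CR Generation over a MIMO Gaussian Channel}
Terminals $A$ and $B$ observe $X^n$ and $Y^n$, respectively. The pairs $(X_i,Y_i)$ are i.i.d.\ on finite alphabets, $|\X|\ge2$, and $P_X$ has full support. We assume throughout that there is a letter $y_0$ with
\begin{equation}\label{eq:y0}
w_0:=\min_{a\in\X}P_{Y|X}(y_0|a)>0 .
\end{equation}
This holds if $P_{XY}$ has full support. For binary $X$, it just means $H(X|Y)>0$.

Terminal $A$ computes a key $K=\Phi(X^n)\in\K$ and transmits $(T_1,\dots,T_n)=\Lambda(X^n)\in\mathbb C^{N_T\times n}$, subject to $\E\|T_t\|^2\le P$ for every $t$, where $P>0$. Terminal $B$ receives
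\[
Z_t=\Hm T_t+\xi_t,\qquad t=1,\dots,n,
\]
and computes $L=\Psi(Y^n,Z^n)\in\K$. The noise vectors are i.i.d.\ $\mathcal N_{\mathbb C}(0,\sigma^2\mathbf I_{N_R})$. The matrix $\Hm$ is fixed and has full rank, with singular values $\lambda_1\ge\lambda_2\ge\cdots>0$. For a positive semidefinite matrix $\Q$, we put
\[
C(\Q)=\log\det(\mathbf I+\sigma^{-2}\Hm\Q\Hm^\h),\qquad S(\Q)=\sigma^{-2}\tr(\Hm\Q\Hm^\h).
\]
Under $\tr\Q\le P$, the first quantity is maximized by the water-filling covariance $\Q_{\rm wf}$. The second is maximized by beamforming along a strongest singular vector, which gives $S_1=\lambda_1^2P/\sigma^2$. The average input covariance of an encoder is $\Q_n=\frac1n\sum_t\E[T_tT_t^\h]$.

\subsection{Polynomial Filters}
Let $V(x)=\frac{\sqrt2}{\sigma}\Hm\Lambda(x)$, regarded as a real vector. After scaling, Terminal $B$ receives $V(X^n)$ plus a standard real Gaussian vector. The response to a change of one letter is $v_{i,a}(x)=V(x^{i\to a})-V(x)$.

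\begin{definition}
The encoder has \emph{spread} at most $m$ if, for all $x\in\X^n$ and all real numbers $c_{i,a}$,
\begin{equation}\label{eq:spread}
\Big\|\sum_{i,a}c_{i,a}v_{i,a}(x)\Big\|^2\le m\sum_{i,a}c_{i,a}^2\big(1+\|v_{i,a}(x)\|^2\big).
\end{equation}
\end{definition}

\begin{remark}
Suppose that the encoder has \emph{memory} $m$, meaning that each $T_t$ depends on at most $m$ letters, in any positions. Then the spread is at most $m|\X|$, by the Cauchy--Schwarz inequality in each coordinate. Alternatively, suppose that it has \emph{gain} $m$, meaning that the matrix with columns $v_{i,a}(x)$ has squared operator norm at most $m$ for all $x$. Then the spread is at most $m$. This covers dense precoders such as the discrete Fourier transform.
\end{remark}

\begin{definition}
Let $d=d_n\ge1$. A \emph{filter protocol of order $d$} is a sequence of triples $(\Phi,\Lambda,\Psi)$, one for each $n$, such that $\Lambda$ has order at most $d_n$ and spread $n^{o(1)}$, and $\PP[K\ne L]\to0$. The CR capacity $C_{CR}(d)$ is the supremum of $\liminf H(K)/n$ over these protocols.
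\end{definition}

\begin{definition}
For $d=o(\ln n)$, the normalized CR capacity $\widetilde C_{CR}(d)$ is the supremum of $\liminf H(K)\ln n/(nd)$ over the filter protocols of order $d$ with $\log|\K|=O(nd/\ln n)$.
\end{definition}

The bound on $|\K|$ is the cardinality condition of \cite{AC} at the present scale. It prevents the error event from carrying the entropy. No order constraint is placed on $\Phi$ or $\Psi$.

\section{Common Randomness Capacity}\label{sec:cap}

In this section, we treat logarithmic order first. The same lemmas then settle smaller orders.

\subsection{Logarithmic Order}
For a finite-valued $U$ with $U-X-Y$, define
\[
\Delta(U;X)=2\sum_{a,a'}P_X(a)P_X(a')\,\TV(P_{U|X=a},P_{U|X=a'}).
\]
For binary $X$, this equals $\|P_{UX}-P_UP_X\|_1$. Recall that $I(U;X|Y)=I(U;X)-I(U;Y)$, and let
\begin{align*}
f(R,\beta)&=\max\{I(U;X):\ U-X-Y,\ I(U;X|Y)\le R,\ \Delta(U;X)\le\beta\},\\
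F(\kappa)&=\max_{\tr\Q\le P}f\big(C(\Q),\kappa S(\Q)\big).
\end{align*}
In terms of the posterior $\pi=P_{X|U}(\cdot|U)$, we have
\[
\Delta(U;X)=\E\sum_{a,a'}|\pi(a)P_X(a')-\pi(a')P_X(a)|.
\]
So the triple $(I(U;X),I(U;X|Y),\Delta(U;X))$ is the expectation of a continuous function of $\pi$, and the only constraint is $\E\pi=P_X$. By Carath\'eodory's theorem, the set $\mathcal R$ of these triples is compact and convex. Hence $f$ is upper semicontinuous and both maxima exist.

\begin{proposition}\label{prop:log}
Assume \eqref{eq:y0} and $d/\ln n\to\kappa\in[0,\infty)$. If $X$ is binary, the CR capacity of filter protocols is
\[
C_{CR}(d)=F(\kappa).
\]
For every finite alphabet, $F(\kappa/2)\le C_{CR}(d)\le F(\kappa)$. Memory $O(\ln^6n)$ suffices for the direct part.
\end{proposition}

Note that $F(0)=0$. Since $\Delta\le2$, the unrestricted capacity of \cite{ELDB} is reached for every $\kappa\ge4/S(\Q_{\rm wf})$. For binary $X$, we have $\Delta\le1$, and $\kappa\ge1/S(\Q_{\rm wf})$ suffices.

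\subsubsection{Direct Proof:}
The key will consist of quantized source blocks of a fixed length $b$. The order needed to convey it depends on the \emph{sensitivity} of the quantizer $g$,
\[
A(g)=\sum_{i=1}^b\PP\big[g(X^b)\ne g\big((X^b)^{i\to X'}\big)\big].
\]
Let $\chi=1$ if $|\X|=2$, and $\chi=2$ otherwise. The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:quant}
For every $U-X-Y$ and $\delta>0$, there are $b$ and a function $g$ on $\X^b$ such that
\begin{gather*}
\tfrac1bH(g(X^b))\ge I(U;X)-\delta,\qquad \tfrac1bH(g(X^b)|Y^b)\le I(U;X|Y)+\delta,\\
\tfrac2bA(g)\le\chi\,\Delta(U;X)+\delta .
\end{gather*}
\end{lemma}

\begin{lemma}\label{lem:code}
Fix a nonconstant function $g$ on $\X^b$ and a covariance $\Q$ with $\tr\Q<P$. Let $N=\lceil\ln^6n\rceil$, and let $M=O(\ln^7n)$ be integers with
\begin{equation}\label{eq:cond}
\liminf_{n\to\infty}\frac{M\,d\,S(\Q)}{2A(g)\,N\ln n}>1 .
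\end{equation}
Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $d/\ln n\to\kappa\in(0,\infty)$, $M=bN$, and $H(g(X^b)|Y^b)<bC(\Q)$;
\item[(ii)] $d=o(\ln n)$ and $b=1$.
\end{enumerate}
Then there is a filter protocol of order $d$ and memory $bN$ whose key consists of $\lfloor n/M\rfloor N$ independent copies of $g(X^b)$.
\end{lemma}

Let $(\Q,U)$ attain $F(\kappa/\chi)$. We may assume that this value is positive. Then $\Delta(U;X)>0$, so $\kappa$, $S(\Q)$ and $C(\Q)$ are positive. Put $\Q'=(1-\eps)\Q$. By concavity, $C(\Q')\ge(1-\eps)C(\Q)$. Time sharing between $U$ and a constant multiplies the triple of $U$ by $1-2\eps$. Lemma~\ref{lem:quant} with a small $\delta$ therefore gives a function $g$ with
\[
H(g(X^b))\ge(1-3\eps)\,bF(\kappa/\chi),\quad H(g(X^b)|Y^b)<bC(\Q'),\quad 2A(g)<b\kappa S(\Q').
\]
The last inequality is \eqref{eq:cond} for $\Q'$ and $M=bN$. By Lemma~\ref{lem:code}(i), the rate $H(g(X^b))/b$ is achievable. Letting $\eps\to0$ completes the direct proof.

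\subsubsection{Converse Proof:}
Fix a filter protocol and $\eps\in(0,1)$, and put $\alpha=\PP[K\ne L]$. We may assume $|\K|\le|\X|^n$. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and let $\tilde X^n=(X^n)^{J\to X'}$. We call two sequences $x,\tilde x$ \emph{close} if
\[
\|V(x)-V(\tilde x)\|^2\le D:=8(1-\eps)\ln n .
\]
We have $\E\|V(X^n)\|^2=2nS(\Q_n)$, and $V$ has order at most $d$. So \eqref{eq:ES} gives $\E\|V(X^n)-V(\tilde X^n)\|^2\le4dS(\Q_n)$. By Markov's inequality,
\begin{equation}\label{eq:far}
\PP[X^n,\tilde X^n\text{ are not close}]\le\frac{d\,S(\Q_n)}{2(1-\eps)\ln n}.
\end{equation}

A single close pair may be confused with probability only about $n^{-1+\eps}$, which is compatible with $\alpha\to0$. The next lemma combines all close neighbors of a sequence. It shows that a smoothed version of the key hardly reacts to them.

\begin{lemma}\label{lem:smooth}
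There are distributions $q_x$ on $\K\cup\{*\}$, $x\in\X^n$, with the following properties. If $W$ is drawn from $q_{X^n}$, then $\PP[W\ne K]\le2\alpha$. Moreover,
\[
\E\big[\TV(q_{X^n},q_{\tilde X^n})\,\mathbf 1\{X^n,\tilde X^n\text{ are close}\}\big]\le n^{-\eps/2+o(1)} .
\]
\end{lemma}

\begin{proof}
Let $\mu_x$ be the law of the observation $(Y^n,V(x)+G)$ given $X^n=x$, where $G$ is standard Gaussian. Let $\Omega_k$ be the set of observations on which $L=k$, and put $p_x(k)=\mu_x(\Omega_k)$. Define $q_x(k)=p_x(k)^2$ for $k\in\K$, and assign the remaining mass to $*$. Since $1-p^2\le2(1-p)$, we have $\PP[W\ne K]\le2\alpha$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:l2}
\TV(q_x,q_{\tilde x})\le\sum_{k\in\K}|p_x(k)^2-p_{\tilde x}(k)^2|\le2\|p_x-p_{\tilde x}\| .
\end{equation}

Let $x$ and $\tilde x=x^{i\to a}\ne x$ be close. We define a probability measure $\omega_{x,\tilde x}$ on observations. Under it, $Y_i=y_0$, and the other $Y_j$ are independent with laws $P_{Y|X}(\cdot|x_j)$. The channel output is independent of them. Its density is the minimum of the standard Gaussian densities centered at $V(x)$ and $V(\tilde x)$, divided by the total mass $\eta_{i,a}$ of this minimum. Thus $\omega_{x,\tilde x}=\omega_{\tilde x,x}$, and
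\[
\eta_{i,a}\ge\eta:=2\,\PP\big[\mathcal N(0,1)>\sqrt D/2\big]=n^{-1+\eps-o(1)} .
\]

Now fix $x$. In what follows, $(i,a)$ ranges over the pairs for which $a\ne x_i$ and $x^{i\to a}$ is close to $x$. The density of $\omega_{x,x^{i\to a}}$ with respect to $\mu_x$ is $\ell_{i,a}=\zeta_ih_{i,a}(G)$, where
\[
\zeta_i=\frac{\mathbf 1\{Y_i=y_0\}}{P_{Y|X}(y_0|x_i)},\qquad
h_{i,a}(G)=\frac{\min\big\{1,\exp\big(\langle v_{i,a},G\rangle-\|v_{i,a}\|^2/2\big)\big\}}{\eta_{i,a}} .
\]
Since $\E h_{i,a}=1$ and $0\le h_{i,a}\le1/\eta$, we have $\E h_{i,a}^2\le1/\eta$. The function $h_{i,a}$ is Lipschitz, and its gradient is almost everywhere either $0$ or $h_{i,a}v_{i,a}$. The Gaussian Poincar\'e inequality \cite[Ch.~3]{BLM} states that $\operatorname{Var}h(G)\le\E\|\nabla h(G)\|^2$ for Lipschitz $h$. We apply \eqref{eq:spread} to the gradient, pointwise in $G$. For every real vector $c$, this gives
\[
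\operatorname{Var}\Big(\sum_{i,a}c_{i,a}h_{i,a}\Big)\le\frac{m(1+D)}{\eta}\|c\|^2 ,
\]
where $m=n^{o(1)}$ is the spread. Under $\mu_x$, the $\zeta_i$ are independent of each other and of $G$, with mean $1$ and variance at most $1/w_0$. Conditioning on $G$, we obtain
\begin{align*}
\operatorname{Var}\Big(\sum_{i,a}c_{i,a}\ell_{i,a}\Big)
&=\operatorname{Var}\Big(\sum_{i,a}c_{i,a}h_{i,a}\Big)+\sum_i\operatorname{Var}(\zeta_i)\,\E\Big(\sum_ac_{i,a}h_{i,a}\Big)^2\\
&\le B\|c\|^2,\qquad B:=\frac{m(1+D)+|\X|/w_0}{\eta}=n^{1-\eps+o(1)} .
\end{align*}
For a given $k$, choose $c_{i,a}=\operatorname{Cov}_{\mu_x}(\mathbf 1_{\Omega_k},\ell_{i,a})=\omega_{x,x^{i\to a}}(\Omega_k)-p_x(k)$. Then
\[
\|c\|^2=\operatorname{Cov}_{\mu_x}\Big(\mathbf 1_{\Omega_k},\sum_{i,a}c_{i,a}\ell_{i,a}\Big)\le\sqrt{p_x(k)\,B}\;\|c\|,
\]
so $\|c\|^2\le Bp_x(k)$. Write $\bar\omega_{x,\tilde x}$ for the vector $(\omega_{x,\tilde x}(\Omega_k))_{k\in\K}$. Summing over $k$ yields
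\[
\sum_{i,a}\|p_x-\bar\omega_{x,x^{i\to a}}\|^2\le B\qquad\text{for every }x .
\]
Let $\mathcal C$ be the event that $X^n$ and $\tilde X^n$ are close and distinct. Each pair $(i,a)$ is selected with probability at most $1/n$, so
\[
\E\big[\|p_{X^n}-\bar\omega_{X^n,\tilde X^n}\|\,\mathbf 1_{\mathcal C}\big]\le\sqrt{B/n}.
\]
The pair $(X^n,\tilde X^n)$ is exchangeable and $\omega$ is symmetric, so the same bound holds with $p_{\tilde X^n}$ in place of $p_{X^n}$. By the triangle inequality and \eqref{eq:l2}, the expectation in the lemma is at most $4\sqrt{B/n}$. \qed
\end{proof}

We draw $W$ conditionally independently of $(Y^n,Z^n)$ given $X^n$. By Fano's inequality,
\begin{equation}\label{eq:fano}
H(K)\le I(W;X^n)+1+2\alpha\log|\K| .
\end{equation}
We now apply the single-letterization of \cite{AC} to $W$ instead of $K$. Let
\[
U=(W,X_1,\dots,X_{J-1},Y_{J+1},\dots,Y_n,J).
\]
Then $U-X_J-Y_J$, and the chain rule gives $I(W;X^n)\le nI(U;X_J)$. Hence
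\begin{equation}\label{eq:c1}
H(K)/n\le I(U;X_J)+o(1).
\end{equation}
By \cite[Lemma~17.12]{CK}, $n[I(U;X_J)-I(U;Y_J)]=I(W;X^n)-I(W;Y^n)$. The right side is at most
\[
H(W|Y^n)\le I(W;Z^n|Y^n)+H(W|L)\le I(T^n;Z^n)+o(n),
\]
where we used $\PP[W\ne L]\le3\alpha$ and the Markov chain $(W,Y^n)-T^n-Z^n$. The Gaussian maximum entropy bound and the concavity of $\log\det$ give $I(T^n;Z^n)\le nC(\Q_n)$. Therefore,
\begin{equation}\label{eq:c2}
I(U;X_J|Y_J)\le C(\Q_n)+o(1).
\end{equation}
Finally, $J$ and the letters $(X_i)_{i\ne J}$ are jointly independent of $X_J$. The variable $U$ arises from them and from $W$ through a channel that does not involve $X_J$. Data processing for total variation, \eqref{eq:far} and Lemma~\ref{lem:smooth} give
\begin{equation}\label{eq:c3}
\Delta(U;X_J)\le2\,\E\,\TV(q_{X^n},q_{\tilde X^n})\le\frac{d\,S(\Q_n)}{(1-\eps)\ln n}+o(1).
\end{equation}
Pass to a subsequence on which $\Q_n\to\Q$, where $\tr\Q\le P$. Since $\mathcal R$ is compact, \eqref{eq:c1}--\eqref{eq:c3} imply
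\[
\liminf_{n\to\infty} H(K)/n\le f\big(C(\Q),\kappa S(\Q)/(1-\eps)\big).
\]
Letting $\eps\to0$ and using upper semicontinuity completes the converse proof.

\subsection{Linear Filters and Sublogarithmic Order}
Define
\[
\Gamma=\max_g\frac{H(g(X))}{2\,\PP[g(X)\ne g(X')]},
\]
where $g$ ranges over the nonconstant functions on $\X$. For a uniform bit, $\Gamma=1$.

\begin{proposition}\label{prop:sub}
Assume \eqref{eq:y0} and $1\le d=o(\ln n)$. For every finite alphabet, the normalized CR capacity of filter protocols is
\[
\widetilde C_{CR}(d)=\Gamma\,\frac{\lambda_1^2P}{\sigma^2}.
\]
\end{proposition}

The value does not depend on $P_{Y|X}$. At these orders, the observation $Y^n$ brings no first-order gain, however strong the correlation is, as long as \eqref{eq:y0} holds.

\subsubsection{Direct Proof:}
Let $g$ attain $\Gamma$, and note that $A(g)=\PP[g(X)\ne g(X')]$. Let $\Q$ be a beamforming covariance with $S(\Q)=(1-\eps)S_1$. Apply Lemma~\ref{lem:code}(ii) with
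\[
M=\Big\lceil(1+\eps)\frac{2A(g)N\ln n}{d\,S(\Q)}\Big\rceil .
\]
The key satisfies the cardinality bound, and its entropy is
\[
\lfloor n/M\rfloor N H(g(X))=(1+o(1))\,\frac{1-\eps}{1+\eps}\,\Gamma S_1\frac{nd}{\ln n}.
\]
Letting $\eps\to0$ completes the direct proof.

\subsubsection{Converse Proof:}
We use the variable $W$ of Lemma~\ref{lem:smooth}. Since the source letters are independent,
\[
I(W;X^n)\le\sum_{i=1}^nI\big(W;X_i\,\big|\,(X_j)_{j\ne i}\big).
\]
Fix $i$ and the values of the other letters, and abbreviate $q_{x^{i\to a}}$ to $q_a$. Join $a$ and $a'$ by an edge if $x^{i\to a}$ and $x^{i\to a'}$ are close. Let $g$ map each letter to its connected component, and let $\tau$ be the sum of $\TV(q_a,q_{a'})$ over all edges.

Take a rooted spanning tree of a component. Pointwise, the excess of $q_{\rm root}$ over the minimum of the $q_a$ in that component is at most $\sum(q_{\rm parent}-q_{\rm child})^+$, summed over the tree edges. So these distributions have a common part of mass at least $1-\tau$. Since mutual information is convex in the channel, $I(W;X_i|g(X_i))\le\tau\log|\X|$. For the fixed values of the other letters, we conclude that
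\[
I(W;X_i)\le H(g(X))+\tau\log|\X|\le2\Gamma\,\PP[g(X)\ne g(X')]+\tau\log|\X| .
\]
We now average over $i$ and the other letters. Letters in different components give sequences that are not close, so \eqref{eq:far} bounds the first term. Since $P_X$ has full support, Lemma~\ref{lem:smooth} bounds the average of $\tau$ by $n^{-\eps/2+o(1)}$. With \eqref{eq:fano}, we obtain, for filter protocols of any order,
\begin{equation}\label{eq:energy}
H(K)\le\frac{\Gamma S(\Q_n)}{1-\eps}\,\frac{nd}{\ln n}+n^{1-\eps/2+o(1)}+2\alpha\log|\K| .
\end{equation}
Under the cardinality bound, the last two terms are $o(nd/\ln n)$. Since $S(\Q_n)\le S_1$, letting $\eps\to0$ completes the converse proof.

\begin{remark}
Suppose that the spread is allowed to be $n^{\vartheta+o(1)}$ with $\vartheta<1$. The same proofs work with $D=8(1-\vartheta-\eps)\ln n$. They give the upper bounds $F(\kappa/(1-\vartheta))$ and $\Gamma S_1/(1-\vartheta)$. So a positive rate still requires order $\Omega(\ln n)$.
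\end{remark}

\section{Application: Optimal Power Allocation}\label{sec:app}

The covariance enters $F(\kappa)$ through both the transmission rate $C(\Q)$ and the received power $S(\Q)$. For small $\kappa$, only the received power matters.

\begin{corollary}
Assume \eqref{eq:y0}, let $g$ attain $\Gamma$, and suppose that $d/\ln n\to\kappa$ with
\[
0<\kappa\le\frac{2A(g)}{S_1}\min\Big\{1,\frac{\log(1+S_1)}{H(g(X)|Y)}\Big\}.
\]
Then $C_{CR}(d)=\kappa\Gamma S_1$ for every finite alphabet, and beamforming is optimal. A filter protocol with $\Q_n\to\Q_{\rm wf}$ has rate at most $\kappa\Gamma S(\Q_{\rm wf})$. This is strictly smaller whenever water-filling gives power to a singular value below $\lambda_1$.
\end{corollary}

\begin{proof}
Both upper bounds follow from \eqref{eq:energy} with $|\K|\le|\X|^n$. For the direct part, apply $g$ to $j$ letters in each block of length $b$ and discard the others. Choose $j/b$ slightly below $\kappa S_1/(2A(g))$. Then Lemma~\ref{lem:code}(i) applies to this quantizer and a beamforming covariance of trace slightly below $P$. \qed
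\end{proof}

\begin{remark}
For general $\kappa$, a maximizing covariance in $F(\kappa)$ has the following form. By Hadamard's inequality, we may take $\Q$ diagonal in the right singular basis of $\Hm$, with powers $P_\ell$. Since $f$ is nondecreasing, we may also take $(C(\Q),S(\Q))$ Pareto optimal. By concavity, $\Q$ then maximizes a nonnegative combination of $C$ and $S$. So either all power goes to the largest singular value, or the Karush--Kuhn--Tucker conditions give
\[
P_\ell=\Big(\frac1{\nu_0-\nu_1\lambda_\ell^2}-\frac{\sigma^2}{\lambda_\ell^2}\Big)^+,\qquad \nu_1\ge0,\quad\nu_0>\nu_1\lambda_1^2 .
\]
Water-filling is the case $\nu_1=0$. Zhang and Ho \cite{ZH} found this family for simultaneous information and power transfer. Here it arises because received power is needed to separate neighboring source sequences.
\end{remark}

\begin{example}
Let $X$ be a uniform bit, and let $Y$ differ from $X$ with probability $\mu\in(0,\frac12)$. This is the source studied numerically in \cite{ELDB}. With the binary entropy function $h_2$, put
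\[
\rho=1-2\mu,\qquad\iota(t)=1-h_2\big(\tfrac{1-t}2\big),\qquad r(t)=\iota(t)-\iota(\rho t).
\]
For $R,\beta>0$, let $t_0$ be the largest $t\le1$ with $r(t)\le R$, and let $t_1$ be the largest $t\le1$ with $\beta r(t)/t\le R$. Then
\begin{equation}\label{eq:bss}
f(R,\beta)=\begin{cases}\beta\,\iota(t_1)/t_1,&\beta\le t_0,\\ \iota(t_0),&\beta\ge t_0.\end{cases}
\end{equation}

To prove this, let $\tau=|2P_{X|U}(1|U)-1|$. The triple of $U$ is $(\E\iota(\tau),\E r(\tau),\E\tau)$. The function $j(t)=\iota(t)/t$ has derivative $j'(t)=\sum_{k\ge1}t^{2k-2}/(2k\ln2)$. So $\ln j'$ is strictly convex in $\ln t$, and
\[
\frac{(r(t)/t)'}{j'(t)}=1-\rho^2\,\frac{j'(\rho t)}{j'(t)}
\]
is positive and strictly increasing. Hence $j(t)=\Upsilon(r(t)/t)$, where $\Upsilon$ is increasing and strictly concave on $[0,h_2(\mu)]$ and $\Upsilon(0)=0$. Extend $\Upsilon$ by the constant $1$. Then $\beta\Upsilon(R/\beta)$ is strictly increasing in $\beta$. For a feasible $U$ with $\E\tau>0$, Jensen's inequality gives
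\[
\E\iota(\tau)\le\E\tau\cdot\Upsilon\Big(\frac{\E r(\tau)}{\E\tau}\Big)\le\beta\,\Upsilon(R/\beta)=\beta\,\iota(t_1)/t_1 .
\]
If $\beta\le t_0$, then $t_1\ge t_0\ge\beta$. Equality is then attained by a binary symmetric test channel with crossover probability $(1-t_1)/2$, used a fraction $\beta/t_1$ of the time. If $\beta\ge t_0$, the test channel with crossover probability $(1-t_0)/2$ is feasible. It is optimal by Mrs.\ Gerber's lemma \cite{WZ}, which says that $I(U;X)=\iota(t)$ implies $I(U;Y)\le\iota(\rho t)$. This proves \eqref{eq:bss}.

On the complex single-antenna channel with unit gain, $C_{CR}(d)$ is given by \eqref{eq:bss} with $R=\log(1+P/\sigma^2)$ and $\beta=\kappa P/\sigma^2$. The unrestricted capacity is therefore reached if and only if $\kappa\ge t_0\sigma^2/P$. If $R\ge h_2(\mu)$, the formula reduces to $C_{CR}(d)=\min\{1,\kappa P/\sigma^2\}$.
\end{example}

\section{Conclusions}\label{sec:concl}
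We considered CR generation over MIMO Gaussian channels with polynomial filters of spread $n^{o(1)}$, for sources that satisfy \eqref{eq:y0}. The amount of CR is proportional to $nd/\ln n$ at small order $d$, and it reaches the unrestricted capacity at a finite multiple of $\ln n$. For a binary sender alphabet, a single-letter formula describes the whole transition. Two questions remain open. We do not know whether the spread condition can be removed from the converses. For larger alphabets and intermediate $\kappa$, we do not know the exact capacity; the gap comes from the factor $\chi$ in Lemma~\ref{lem:quant}.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:quant}}
We use the exponential functional representation and the entropy bound of Li and El Gamal \cite{LE}. The disagreement bound with the factor two is also known \cite{AS}. We include the short proofs.

The closure of the set of triples $\frac1b(H(g(X^b)),H(g(X^b)|Y^b),2A(g))$ is convex, because all three quantities add when quantizers act on disjoint blocks. It therefore suffices to find a random $g$ that satisfies the inequalities in expectation. If $X$ is binary, we may also assume that $U$ takes at most two values. Indeed, a finitely supported law on $[0,1]$ is a mixture of laws with the same mean and at most two atoms, and the triple of $U$ is linear in the law of the posterior.

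Write $P(u|x)$ and $P(u)$ for the $b$-fold products of $P_{U|X}$ and $P_U$, where $P_U$ has full support. Let $E=(E_u)_{u\in\mathcal U^b}$ be i.i.d.\ unit exponential variables, independent of the source, and put
\[
g(x)=\arg\min_uE_u/P(u|x),\qquad\hat U=g(X^b).
\]
Given $X^b=x$, the variable $\hat U$ has law $P(\cdot|x)$. Since $E$ is independent of the source,
\[
H(\hat U|E)\ge I(\hat U,E;X^b)\ge bI(U;X),\qquad I(\hat U;Y^b|E)\ge bI(U;Y).
\]

Order the words by increasing $E_u/P(u)$, and let $\varrho$ be the rank of $\hat U$. Condition on $X^b=x$ and $\hat U=u$, and put $r=P(u|x)/P(u)$. The minimum $\tau=E_u/P(u|x)$ is unit exponential. Given $\tau$, so is each $E_{u'}-\tau P(u'|x)$ with $u'\ne u$. Thus $u'$ precedes $u$ with probability at most $\tau rP(u')$, and the conditional mean of $\varrho$ is at most $1+r$. Since $\E[1/r]\le1$, Jensen's inequality gives $\E\log\varrho\le bI(U;X)+1$. Comparing the law of $\varrho$ with the law proportional to $1/j$ on $\{1,\dots,|\mathcal U|^b\}$, we get
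\[
H(\hat U|E)\le H(\varrho)\le bI(U;X)+1+\log(1+b\ln|\mathcal U|).
\]
Hence $H(\hat U|Y^b,E)\le bI(U;X|Y)+O(\log b)$.

It remains to bound the sensitivity. Let $x$ and $x'$ differ only at position $i$, where they have the letters $a$ and $a'$. Put $t=\TV(P_{U|X=a},P_{U|X=a'})$. For $c\in\mathcal U$, let
\[
E'_c=\min_{u:\,u_i=c}\frac{E_u}{\prod_{j\ne i}P_{U|X}(u_j|x_j)} .
\]
These are independent unit exponentials. They and their minimizers are the same for $x$ and $x'$. So $g(x)=g(x')$ exactly when the same $c$ minimizes both $E'_c/P(c|a)$ and $E'_c/P(c|a')$. A letter $c$ with $P(c|a)P(c|a')>0$ does so with probability
\[
\Big(\sum_{c'}\max\Big\{\frac{P(c'|a)}{P(c|a)},\frac{P(c'|a')}{P(c|a')}\Big\}\Big)^{-1}\ge\frac{\min\{P(c|a),P(c|a')\}}{1+t}.
\]
Summing over $c$ gives $\PP[g(x)\ne g(x')]\le1-\frac{1-t}{1+t}\le2t$.

If $\mathcal U=\{0,1\}$, the letter $1$ wins for $a$ exactly when the uniform variable $E'_1/(E'_0+E'_1)$ is below $P(1|a)$. In that case, $\PP[g(x)\ne g(x')]=t$. In both cases, averaging gives $2\E A(g)/b\le\chi\Delta(U;X)$. Taking $b$ large proves the lemma. \qed

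\subsection{Proof of Lemma~\ref{lem:code}}
We construct a code that maps $N$ source blocks $x=(x_1,\dots,x_N)\in(\X^b)^N$ to $M$ channel uses. It will convey $k=(g(x_1),\dots,g(x_N))$ with error probability at most $1/n$. In case (ii), \eqref{eq:cond} forces $M/N\to\infty$, so $bN\le M$ in both cases for large $n$. We can therefore run $\lfloor n/M\rfloor$ copies on disjoint source letters and channel uses. The total error probability is then at most $1/M$, which proves the lemma.

The code is a Gaussian polynomial field, as in \cite{Fyo,Ber}, applied to the quantized blocks and then truncated to order $d$. We write $A=A(g)$ and $S=S(\Q)$, and we fix a small $\eps>0$. A probability is \emph{negligible} if it decays faster than every power of $n$.

\paragraph{Step 1: Features.}
Let $\mathcal A$ be the range of $g$, let $p\in\mathbb R^{\mathcal A}$ be the law of $g(X^b)$, and put $\nu=1-\|p\|^2>0$. With the unit vectors $e_a$, $a\in\mathcal A$, define
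\[
\varphi(a)=\Big(\sqrt{(1-\eps)/\nu}\;(e_a-p),\ \sqrt\eps\Big).
\]
Then $\E\|\varphi(g(X^b))\|^2=1$, and $\|\varphi(a)-\varphi(a')\|^2=2(1-\eps)/\nu$ for $a\ne a'$. Write $\varphi\circ g=\sum_{r=0}^b\varphi_r$, where $\varphi_r$ collects the Efron--Stein components of size $r$. Let $R_1,R_2,\dots$ be i.i.d.\ with $\PP[R_1=r]=\E\|\varphi_r\|^2$. By \eqref{eq:ES}, $\E R_1=(1-\eps)A/\nu$.

Put $w=\lfloor d\nu/A\rfloor$. In case (i), $w=\Theta(\ln n)$. In case (ii), $A=\nu$ and $w=d$. In both cases, $w/\nu=(1+o(1))d/A$. Define
\begin{align*}
\psi(k)&=N^{-1/2}(\varphi(k_1),\dots,\varphi(k_N)),&\Theta(k)&=\psi(k)^{\otimes w},\\
\psi_r(x)&=N^{-1/2}(\varphi_r(x_1),\dots,\varphi_r(x_N)),&\tilde\Theta(x)&=\sum_{r_1+\dots+r_w\le d}\ \bigotimes_{l=1}^w\psi_{r_l}(x).
\end{align*}
The function $\tilde\Theta$ has order at most $d$.

The number $\|\Theta(k)-\tilde\Theta(x)\|^2$ is the mean of the nonnegative function
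\[
(z_1,\dots,z_w)\mapsto\Big\|\sum_{r_1+\dots+r_w>d}\ \bigotimes_{l=1}^w\varphi_{r_l}(z_l)\Big\|^2
\]
when the $z_l$ are i.i.d.\ from the empirical distribution of $x_1,\dots,x_N$. When they are i.i.d.\ from $P_X^b$ instead, orthogonality shows that the mean is $\PP[R_1+\dots+R_w>d]$. This probability is zero in case (ii). In case (i), it is $n^{-\Omega(1)}$ by Hoeffding's inequality, since $w\E R_1\le(1-\eps)d$. In the same way, $\|\tilde\Theta(x)\|^2$ is the empirical mean of a nonnegative function whose true mean is at most $1$.

Let $\zeta=(\ln n)^{-2}$. Call $x$ \emph{typical} if every block frequency is within a factor $1\pm\zeta$ of its probability. Since $N\zeta^2\ge\ln^2n$, atypical $x$ have negligible probability. For typical $x$, the two empirical means exceed the true ones by a factor of at most $(1+\zeta)^w=1+o(1)$. For any $x$, the factor is at most $(\min_aP_X(a))^{-bw}=n^{O(1)}$. Therefore,
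\begin{equation}\label{eq:trunc}
\E\|\tilde\Theta\|^2\le1+o(1),\qquad\|\Theta(k)-\tilde\Theta(x)\|^2\le n^{-\Omega(1)}\ \text{ for typical }x .
\end{equation}

\paragraph{Step 2: Encoder and decoder.}
Let $\mathbf G_1,\dots,\mathbf G_M$ be independent matrices with i.i.d.\ $\mathcal N_{\mathbb C}(0,1)$ entries. Terminal $A$ sends $T_t=\Q^{1/2}\mathbf G_t\tilde\Theta(x)$. Let $s_1,\dots,s_{N_R}$ be the eigenvalues of $\sigma^{-2}\Hm\Q\Hm^\h$. After scaling and rotating its output, Terminal $B$ sees
\[
\sqrt{s_j}\,\langle\mathbf g_{t,j},\tilde\Theta(x)\rangle+\xi_{t,j},\qquad t\le M,\ j\le N_R ,
\]
where the vectors $\mathbf g_{t,j}$ and the scalars $\xi_{t,j}$ are independent standard complex Gaussians. Define the \emph{ideal codeword} $c(k)$ by $c_{t,j}(k)=\sqrt{s_j}\langle\mathbf g_{t,j},\Theta(k)\rangle$.

Given its source letters $y$, Terminal $B$ lists all $k'\in\mathcal A^N$ with
\[
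\big|\,\|\psi(k')\|^2-1\big|\le\zeta\qquad\text{and}\qquad\PP[k'\,|\,y]\ge2^{-N(H(g(X^b)|Y^b)+\eps)} .
\]
It outputs a listed word whose ideal codeword is nearest to the received vector. The list has at most $2^{N(H(g(X^b)|Y^b)+\eps)}$ members. By typicality and Hoeffding's inequality, it misses $k$ with negligible probability. In Steps 3 and 4, we fix $k$ in the list and suppose that the received vector is $Z=c(k)+\xi$. Probabilities are taken over the matrices and the noise.

\paragraph{Step 3: Pairwise errors.}
Let $k'$ be a listed word at Hamming distance $s\ge1$ from $k$. Let $l,l'$ be the lengths of $\psi(k),\psi(k')$, and let $\gamma$ be the cosine of the angle between them. Then
\[
2ll'(1-\gamma)=\frac{2(1-\eps)s}{\nu N}-(l-l')^2 .
\]
The difference $|l-l'|$ is both $O(\zeta)$ and $O(s/N)$. The constant coordinate of $\varphi$ gives $\langle\psi(k),\psi(k')\rangle\ge-1+2\eps-\zeta$. So, uniformly in $k,k'$ and for large $n$,
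\begin{equation}\label{eq:cos}
1-\gamma=(1+o(1))\frac{(1-\eps)s}{\nu N},\qquad\gamma\ge-1+\eps .
\end{equation}
Put $u=w(1-\gamma)$. If $\gamma\ge0$, then $\gamma^w\le e^{-u}$. If $\gamma<0$, then $\gamma^w\le1-\eps$. In either case,
\[
\|\Theta(k)-\Theta(k')\|^2\ge2(ll')^w(1-\gamma^w)\ge(2-o(1))(1-\eps)\min\{u,\eps\}.
\]
The probability that $c(k')$ is at least as near to $Z$ as $c(k)$ is at most
\begin{align*}
\E\,e^{-\|c(k)-c(k')\|^2/4}&=\prod_j\Big(1+\frac{s_j}4\|\Theta(k)-\Theta(k')\|^2\Big)^{-M}\\
&\le\exp\Big(-(1-O(\eps))\frac{MS}2\min\{u,\eps\}\Big),
\end{align*}
where the implied constant depends only on $S$. By \eqref{eq:cos},
\[
\frac{MSu}2=(1+o(1))(1-\eps)\,s\,\frac{MdS}{2AN}.
\]
By \eqref{eq:cond}, if $\eps$ is small enough, there are $\delta,c_0>0$ such that the pairwise error probability is at most $n^{-(1+2\delta)s}+e^{-c_0M}$.

There are at most $(N|\mathcal A|)^s$ words at distance $s$, and $N=n^{o(1)}$. So the first terms sum to $n^{-1-2\delta+o(1)}$. In case (ii), the second terms have a negligible sum, since $|\mathcal A|^N=e^{o(M)}$. In case (i), they have a negligible sum over the words with $s\le\theta N$, provided that the constant $\theta>0$ is small enough.

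\paragraph{Step 4: Distant words in case (i).}
Let $s>\theta N$. By \eqref{eq:cos}, $|\gamma|$ is bounded away from $1$, and $w\to\infty$. Thus $\Theta(k')=\rho\,\Theta(k)+\Theta^\perp$, where $\Theta^\perp$ is orthogonal to $\Theta(k)$, $\rho=o(1)$ and $\|\Theta^\perp\|^2=1+o(1)$, uniformly in $k'$. Given $c(k)$ and $\xi$, the entries of $c(k')$ are independent Gaussians with means $\rho c_{t,j}(k)$ and variances $s'_j=(1+o(1))s_j$. Except with negligible probability,
\[
\|\xi\|^2\le M(N_R+\eps),\qquad\sum_{t,j}\frac{|Z_{t,j}|^2}{1+s_j}\ge M(N_R-\eps),\qquad\|c(k)\|^2\le2MS .
\]
On this event, the conditional probability that $\|Z-c(k')\|\le\|\xi\|$ is at most
\begin{align*}
e^{\|\xi\|^2}\,\E\big[e^{-\|Z-c(k')\|^2}\,\big|\,c(k),\xi\big]
&=e^{\|\xi\|^2}\prod_{t,j}\frac1{1+s'_j}\exp\Big(-\frac{|Z_{t,j}-\rho c_{t,j}(k)|^2}{1+s'_j}\Big)\\
&\le2^{-MC(\Q)}e^{2\eps M+o(M)} .
\end{align*}
We have $M=bN$ and $H(g(X^b)|Y^b)<bC(\Q)$. So the sum over the list is negligible for small $\eps$. In both cases, the error probability with ideal codewords is therefore at most $n^{-1-\delta}$ for large $n$.

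\paragraph{Step 5: Truncation and power.}
The actual received vector differs from $c(k)+\xi$ by a vector that does not depend on the noise. For typical $x$, it has $MN_R$ Gaussian entries of variance $n^{-\Omega(1)}$, by \eqref{eq:trunc}. So its length is at most $1$, except with negligible probability. By H\"older's inequality, a shift of the noise by such a vector raises a probability $z$ to at most $e^qz^{1-1/q}$, for every $q>1$. Choose $q$ with $(1+\delta)(1-1/q)>1$. Averaging over the source and the matrices with Jensen's inequality, we find that the actual error probability is $o(1/n)$.

By \eqref{eq:trunc}, the expected power per channel use is at most $(1+o(1))\tr\Q$, and $\tr\Q<P$. We apply Markov's inequality to the error probability and to the power. For large $n$, some choice of the matrices has error probability at most $1/n$ and $\frac1M\sum_t\E\|T_t\|^2\le P$.

Finally, let $\mathbf T=(T_1,\dots,T_M)$. Some unitary matrix $\mathbf O$ makes the diagonal of $\mathbf O^\h\E[\mathbf T^\h\mathbf T]\mathbf O$ constant: first diagonalize, and then apply the discrete Fourier transform. Terminal $A$ sends $\mathbf T\mathbf O$, and Terminal $B$ multiplies its output by $\mathbf O^\h$. This changes neither the order nor the law of the noise. The power constraint now holds in every channel use, and the memory is at most $bN$. \qed

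\end{document}
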